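# Belief Propagation for Constraint Languages: When It Converges and When Its Limit Is Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a graphical model with cycles, belief propagation (BP) can fail in two ways: it can oscillate, or it can settle on a wrong answer. For the maximum-weight independent set problem only the first failure occurs, and Cornelissen and Manthey identified the graphs on which it does. We determine, for every set of factors over finite domains, which of the two failures are possible. The graph and the unary weights are arbitrary, and BP is run synchronously from uniform messages. The factors may have any arity and may contain hard constraints, provided that no factor forbids a label outright.

Call a change of one label *costly* if it can decrease the value of some factor. We prove that BP converges on all instances if and only if no two costly changes act as substitutes, and that it never converges to a wrong answer if and only if no two costly changes act as complements. Both statements hold for max-product, where the limit may contain ties and a wrong answer is a tie-free suboptimal assignment. They also hold for sum-product, where a wrong answer is a limit that is not a global optimum of the Bethe approximation. Complements and substitutes are defined by maximization in the first case and by summation in the second.

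It follows that the two guarantees hold together only when the variables do not interact. For Boolean hard constraints, max-product never converges to a wrong answer exactly when all constraints describe independent sets of matroids or all describe spanning sets of matroids. Finally, any constant damping of the logarithmic messages removes this guarantee of max-product as soon as the variables interact.

## 1 Introduction

Belief propagation (BP) is a message-passing heuristic for graphical models [15]. Its max-product variant searches for an assignment of maximum value. Its sum-product variant searches for an optimum of the Bethe approximation of the partition function [22]. Both variants are exact on trees. On other graphs, a run can reach the right answer, reach a wrong answer, or fail to converge. Sanghavi et al. [17, Section IV] singled out the task of characterizing when each of these three outcomes can occur.

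The two failures have different consequences. Oscillation is visible to the user, whereas a wrong limit looks like a success. We call BP *sound* on a class of instances if it never converges to a wrong answer on them. In general, a fixed point of max-product is only known to be optimal in a certain neighborhood [21]. Nevertheless, max-product is sound for the maximum-weight independent set (MWIS) problem [17] and for the minimum spanning tree (MST) problem [1]. Cornelissen and Manthey [3] studied the convergence of these two algorithms. They showed that the first solves all instances with a unique optimum on a connected graph precisely when the graph is bipartite and has at most one cycle, and that the second can fail to converge.

This raises the question of what it is about a constraint that makes BP sound, or makes it converge, for all weights. Several sufficient conditions are known.

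- Even and Halabi [5] extended the soundness result for MWIS to packing and covering programs with zero-one matrices and linear weights. As in [17], the even and odd estimates enclose the optima of the LP relaxation.
- Max-product solves bipartite matching [2] and minimum-cost flow [6] when the optimum is unique. Park and Shin [14] gave a general criterion of this kind. It requires a tight LP relaxation, an exchange property, and at most two constraints per variable.
- Salez [16] proved convergence of sum-product for a class of negatively dependent Boolean factors, again with two constraints per variable.
- Dembo and Montanari [4] and Koehler [9] used monotonicity to analyze sum-product for ferromagnetic Ising models with fields of one sign.

Other results assume a single cycle [20] or weak interactions [12]. To our knowledge, no necessary and sufficient condition on the factors was known for either guarantee.

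In this paper, we give such conditions for both guarantees and both variants of BP (Theorem 2.1). We fix a set of factors over finite domains, none of which forbids a label outright, and let the graph and the unary weights vary freely. Synchronous BP, started from uniform messages, always converges if and only if the set is *cooperative*. It is sound if and only if the set is *competitive*. Each condition concerns only the interaction of two label changes inside one factor. The result for soundness is not restricted to tractable problems, since the MWIS constraint is competitive.

Two ideas in the proofs come from earlier work. The first is to compare even and odd iterates [5, 16, 17] or to iterate monotonically from an extreme starting point [4, 9]. The second is to classify languages with free unary weights through relations between pairs of labels, as Kolmogorov and Živný [10] did for computational complexity. What we add is the order on labels that makes these comparisons work for arbitrary factors, an LP duality argument in place of computation trees, and a construction showing that the resulting conditions are necessary.

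Sections 1.1 and 1.2 define the optimization problems. Section 2 describes BP and states the classification. Sufficiency is proved in Section 3 and necessity in Section 4, which also treats damping. Section 5 works out the Boolean case.

Throughout, $T=0$ refers to max-product and $T=1$ to sum-product. We write

$$\bigoplus_i s_i=\max_i s_i\quad (T=0),\qquad \bigoplus_i s_i=\log\sum_i \exp(s_i)\quad (T=1).$$

The indicator function of a label or a set of labels $A$ is $\mathbf 1_A$. The difference between the largest and the smallest finite value of a function $\varphi$ is $\operatorname{osc}(\varphi)$.

### 1.1 Constraint Languages

A *domain* is a finite non-empty set of *labels*. We allow several domains and regard different domains as disjoint. A *factor* is a function

$$g:D_1\times\dots\times D_r\to\mathbb R\cup\{-\infty\},$$

where $r\ge1$ and the $D_i$ are domains, not necessarily different. A tuple is *feasible* if its value is finite. The factor is *separable* if it is a sum of real functions of one position each.

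We assume that **no factor forbids a label outright**: for every position $i$ and every $a\in D_i$, some feasible tuple has $a$ at position $i$. This keeps all messages finite. Any feasible instance can be brought into this form by repeatedly deleting forbidden labels from the domains of its variables.

A *language* $\Gamma$ is a finite or infinite set of factors. An *instance* of $\Gamma$ has finitely many variables and constraints. Each variable $v$ has a domain $D_v$ and a weight function $w_v:D_v\to\mathbb R$. Each constraint $f$ applies a factor $g_f\in\Gamma$ to a tuple of distinct variables with the appropriate domains. We write $v\in f$ if $v$ occurs in $f$, and $\deg(v)$ for the number of constraints containing $v$. The value of an assignment $x$ is

$$W(x)=\sum_v w_v(x_v)+\sum_f g_f(x_f).$$

We consider only instances that have an assignment of finite value. For example, MWIS corresponds to the factor on $\{0,1\}^2$ that is $-\infty$ at $(1,1)$ and $0$ elsewhere.

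### 1.2 LP Relaxation and Bethe Approximation

A point $\tau$ of the *local polytope* $\mathcal L$ consists of a distribution $\tau_v$ on $D_v$ for each variable and a distribution $\tau_f$ on the feasible tuples of each constraint. The marginal of $\tau_f$ at $v$ must be $\tau_v$. With $H$ denoting entropy, let

$$\Phi_T(\tau)=\sum_v\langle w_v,\tau_v\rangle+\sum_f\langle g_f,\tau_f\rangle+T\Big(\sum_fH(\tau_f)-\sum_v(\deg(v)-1)H(\tau_v)\Big).$$

Maximizing $\Phi_0$ over $\mathcal L$ is the *LP relaxation*. Maximizing $\Phi_1$ is the *Bethe approximation*. Both maxima are attained.

## 2 Belief Propagation

We use logarithmic messages. Initially $m^0_{f\to v}=0$, and for $t\ge0$,

$$n^t_{v\to f}=w_v+\sum_{f'\ni v,\ f'\ne f}m^t_{f'\to v},\qquad m^{t+1}_{f\to v}(a)=\bigoplus_{x_f:\,x_v=a}\Big(g_f(x_f)+\sum_{u\in f,\ u\ne v}n^t_{u\to f}(x_u)\Big).$$

We abbreviate this as $m^{t+1}=F(m^t)$. The *belief* of $v$ is $B^t_v=w_v+\sum_{f\ni v}m^t_{f\to v}$.

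For $T=0$, the estimate of $v$ is the set $X^t_v$ of maximizers of $B^t_v$. BP *converges* if all these sets are eventually constant. As in [3, 17], ties are allowed in the limit. BP *converges incorrectly* if the limits are singletons $\{x_v\}$ and $x$ does not maximize $W$.

For $T=1$, the estimate of $v$ is the distribution $p^t_v\propto\exp(B^t_v)$. BP *converges* if all these distributions converge. It *converges incorrectly* if their limits are not the distributions $(\tau_v)_v$ of any maximizer $\tau$ of $\Phi_1$.

In both cases, BP is *sound* for $\Gamma$ if it converges incorrectly on no instance of $\Gamma$.

### 2.1 Costly Moves, Complements, and Substitutes

When one or two positions of a factor are singled out, we write them first and collect the remaining labels in a tuple $z$.

A *move* $a\to b$ is an ordered pair of different labels from one domain. It is *costly* if $g(a,z)>g(b,z)$ for some $g\in\Gamma$, some position of $g$, and some $z$. A move and its reverse can both be costly.

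A *projection* is obtained by choosing a factor $g\in\Gamma$, two different positions, and a real function $h_l$ for every other position $l$, and setting

$$G(x,y)=\bigoplus_z\Big(g(x,y,z)+\sum_l h_l(z_l)\Big).$$

Two moves $a\to b$ and $c\to d$ are *complements* if some projection satisfies

$$G(a,c)+G(b,d)>G(a,d)+G(b,c).\tag{1}$$

They are *substitutes* if $a\to b$ and $d\to c$ are complements. Both relations are symmetric and are preserved when both moves are reversed. The two moves may be equal, and they may be complements through one projection and substitutes through another. These notions depend on $T$.

We call $\Gamma$ *competitive* if no two costly moves are complements, and *cooperative* if no two costly moves are substitutes. Here, too, the two moves may be equal.

**Theorem 2.1.** *Let $T\in\{0,1\}$, and let $\Gamma$ be a language in which no factor forbids a label outright.*

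1. *BP converges on every instance of $\Gamma$ if and only if $\Gamma$ is cooperative.*
2. *BP is sound for $\Gamma$ if and only if $\Gamma$ is competitive.*
3. *Both properties hold if and only if every factor in $\Gamma$ is separable.*

The theorem also decides both properties for any finite initial messages $\iota_{g,i}$ that depend only on the factor and the position. Indeed, replace each $g$ by $g-\sum_i\iota_{g,i}$ and add the subtracted terms to the weights. BP started from zero on the new instance has the same beliefs as BP started from $\iota$ on the old one.

### 2.2 Comparing Messages

For labels in one domain, write $a\preceq b$ if $g(a,z)\ge g(b,z)$ for all factors, positions, and $z$. This is a preorder, in which smaller labels are less demanding. A move is *upward* if it is costly and its reverse is not. It is *downward* if its reverse is upward, and *neutral* if it is neither. Thus an upward move $a\to b$ has $a\preceq b$.

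**Lemma 2.2.** *If $\Gamma$ is competitive, then every pair of complements consists of an upward and a downward move. If $\Gamma$ is cooperative, then every pair of complements consists of two upward or two downward moves. In both cases, neutral moves have no complements.*

*Proof.* Let $p$ and $q$ be complements, with reverses $\bar p$ and $\bar q$. At least one of $p,\bar p$ is costly, since otherwise the two corresponding rows of every projection coincide, contradicting (1). The same holds for $q,\bar q$.

If $\Gamma$ is competitive, then at most one of $p,q$ and at most one of $\bar p,\bar q$ is costly. So the costly ones among the four are exactly $p,\bar q$ or exactly $\bar p,q$. The cooperative case follows in the same way, since $p,\bar q$ are substitutes and so are $\bar p,q$. □

Fix a factor $g\in\Gamma$ and a position $i$. For real functions $h=(h_j)_{j\ne i}$, the message sent to position $i$ is

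$$M_h(x)=\bigoplus_z\Big(g(x,z)+\sum_jh_j(z_j)\Big).$$

For a fixed tuple $z$, let $h_j$ be $0$ at $z_j$ and $-K$ elsewhere. Then

$$M_h(x)\to g(x,z)\qquad\text{as }K\to\infty.\tag{2}$$

The same limit statement holds for projections.

**Lemma 2.3.** *Let $a\to b$ be a move in the domain of position $i$, and let $\mu(h)=M_h(b)-M_h(a)$. Suppose that the real functions $\eta_j$ satisfy $\eta_j(d)\le\eta_j(c)$ for every complement $c\to d$ of $a\to b$ in the domain of position $j$. Then $\mu(h+\eta)\le\mu(h)$.*

*Proof.* We may add the $\eta_j$ one at a time. So fix $j$, and let $G$ be the projection onto positions $i$ and $j$ given by the current functions at the other positions. Put

$$\psi_x(y)=G(x,y)+h_j(y)+s\,\eta_j(y).$$

We show that $\bigoplus_y\psi_b(y)-\bigoplus_y\psi_a(y)$ is non-increasing in $s$.

**Case 1: $T=1$.** Let $P_x\propto\exp(\psi_x)$. The derivative is $\sum_{c,d}P_a(c)P_b(d)(\eta_j(d)-\eta_j(c))$. Combining the terms $(c,d)$ and $(d,c)$ turns it into

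$$\sum\big(P_a(c)P_b(d)-P_a(d)P_b(c)\big)\big(\eta_j(d)-\eta_j(c)\big),$$

where the sum is over the ordered pairs for which the first factor is positive. These pairs satisfy (1), so every term is at most $0$.

**Case 2: $T=0$.** The function is continuous and piecewise linear. For all but finitely many $s$, all maximizers of $\psi_a$ have the same value of $\eta_j$, and likewise for $\psi_b$. For such $s$, let $c$ maximize $\psi_a$ and let $d$ maximize $\psi_b$. The derivative is $\eta_j(d)-\eta_j(c)$. If it is non-zero, then $\psi_a(c)>\psi_a(d)$ and $\psi_b(d)>\psi_b(c)$. Adding these inequalities gives (1), so the derivative is negative. □

**Lemma 2.4.** *If $a\to b$ has no complement, then for each factor $g\in\Gamma$ and each position with that domain there is a real constant $\mu$ with $g(b,z)=g(a,z)+\mu$ for all $z$. In particular, $F(m)_{f\to v}(b)-F(m)_{f\to v}(a)$ does not depend on $m$.*

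*Proof.* Lemma 2.3 applies to every $\eta$, so $\mu(h)$ is constant. Now use (2). □

If a language has no complements at all, then all its factors are separable by Lemma 2.4. Conversely, separable factors give no complements. By Lemma 2.2, a language is therefore both competitive and cooperative exactly when all its factors are separable. So part 3 of Theorem 2.1 follows from parts 1 and 2.

Call a function $\varphi$ on a domain *antitone* if $a\preceq b$ implies $\varphi(a)\ge\varphi(b)$. Write $m\sqsubseteq m'$ if all functions $m'_{f\to v}-m_{f\to v}$ are antitone. This relation ignores additive constants. By the definition of $\preceq$,

$$0\sqsubseteq F(m)\qquad\text{for every }m.\tag{3}$$

**Lemma 2.5.** *Let $m\sqsubseteq m'$. If $\Gamma$ is cooperative, then $F(m)\sqsubseteq F(m')$. If $\Gamma$ is competitive, then $F(m')\sqsubseteq F(m)$.*

*Proof.* The differences $\eta=n'-n$ of the messages sent to a constraint are antitone. Let $a\preceq b$. If also $b\preceq a$, then every updated message takes the same value at $a$ and $b$. Otherwise, $a\to b$ is upward.

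In the cooperative case its complements are upward, and Lemma 2.3 gives $\mu(n')\le\mu(n)$. In the competitive case they are downward, and Lemma 2.3 applied to $-\eta$ gives $\mu(n)\le\mu(n')$. These are the required inequalities. □

## 3 Languages for Which BP Has a Guarantee

In this section we prove the "if" directions of parts 1 and 2 of Theorem 2.1. The idea is that the uniform messages are an extreme starting point, by (3). In a cooperative language, the iterates move away from it monotonically. In a competitive language, they lie alternately on the two sides of the right answer.

### 3.1 Convergence for Cooperative Languages

**Theorem 3.1.** *Let $T\in\{0,1\}$. If $\Gamma$ is cooperative, then BP converges on every instance of $\Gamma$.*

*Proof.* By (3) and Lemma 2.5, we have $m^t\sqsubseteq m^{t+1}$ for all $t$. So $B^t_v(b)-B^t_v(a)$ is monotone in $t$ if $a\to b$ is upward or downward. If the move is neutral, this difference is constant for $t\ge1$ by Lemmas 2.2 and 2.4.

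Hence every such difference has an eventually constant sign and a limit in $[-\infty,\infty]$. The signs determine $X^t_v$, which settles $T=0$. For $T=1$, use $1/p^t_v(a)=\sum_b\exp(B^t_v(b)-B^t_v(a))$. □

### 3.2 Soundness of Max-Product for Competitive Languages

For max-product, two consecutive iterations already give a certificate.

**Theorem 3.2.** *Let $T=0$, let $\Gamma$ be competitive, and let $\tau$ be any optimal solution of the LP relaxation of an instance of $\Gamma$. If $t\ge1$ and $X^t_v\cap X^{t+1}_v\neq\emptyset$, then*

$$\operatorname{supp}\tau_v\subseteq X^t_v\cup X^{t+1}_v.$$

*In particular, if $X^t_v=X^{t+1}_v=\{x_v\}$ for all $v$, then $x$ is the unique optimum of both the instance and its LP relaxation. Thus BP is sound for $\Gamma$.*

*Proof.* By LP duality, $\Phi_0(\tau)$ is the minimum of

$$\Theta(\lambda)=\sum_v\max_a\Big(w_v(a)+\sum_{f\ni v}\lambda_{fv}(a)\Big)+\sum_f\max_{x_f}\Big(g_f(x_f)-\sum_{v\in f}\lambda_{fv}(x_v)\Big)$$

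over all real functions $\lambda_{fv}$ on $D_v$.

We may take a minimizer in which every $\lambda_{fv}$ is antitone. To see this, replace $\lambda_{fv}(a)$ by $\min_{a'\preceq a}\lambda_{fv}(a')$. The first sum does not increase. Neither does the second, because replacing each label of a tuple by a label that attains this minimum does not decrease $g_f$.

By complementary slackness, every label in $\operatorname{supp}\tau_v$ and every tuple in $\operatorname{supp}\tau_f$ attains the corresponding maximum in $\Theta(\lambda)$.

Let $\xi^t_{fv}=m^t_{f\to v}-\lambda_{fv}$. Let $A^t(y)=\{b:b\preceq y\}$ for even $t$, and $A^t(y)=\{b:y\preceq b\}$ for odd $t$. We claim that, for all $v\in f$ and $y\in\operatorname{supp}\tau_v$,

$$\xi^t_{fv}(b)\le\xi^t_{fv}(y)\qquad\text{if }b\in A^t(y),\text{ or if }t\ge1\text{ and }y\to b\text{ is neutral}.\tag{4}$$

For $t=0$, this holds because $\lambda_{fv}$ is antitone.

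Assume (4) for $t$. Fix $f$, $v$, $y$ and a label $b\ne y$ for which (4) is claimed at time $t+1$. Choose a tuple $(y_u)_{u\in f}$ in $\operatorname{supp}\tau_f$ with $y_v=y$. Then $y_u\in\operatorname{supp}\tau_u$ for all $u\in f$. For $u\neq v$, put

$$\zeta_u=n^t_{u\to f}+\lambda_{fu}=\Big(w_u+\sum_{f'\ni u}\lambda_{f'u}\Big)+\sum_{f'\ni u,\ f'\ne f}\xi^t_{f'u}.$$

By complementary slackness and the induction hypothesis, $y_u$ maximizes $\zeta_u$ on $A^t(y_u)$. Let $\eta_u$ be $0$ on $A^t(y_u)$ and $K$ elsewhere, where $K>0$ is so large that $y_u$ maximizes $\zeta_u-\eta_u$ on all of $D_u$. Put

$$h_u=n^t_{u\to f}-\eta_u=-\lambda_{fu}+(\zeta_u-\eta_u).$$

The tuple $(y_u)_u$ maximizes $g_f-\sum_u\lambda_{fu}$ as well as each $\zeta_u-\eta_u$. Hence it maximizes $g_f(x_f)-\lambda_{fv}(x_v)+\sum_{u\ne v}h_u(x_u)$, and so

$$M_h(b)-M_h(y)\le\lambda_{fv}(b)-\lambda_{fv}(y).\tag{5}$$

Next we check that Lemma 2.3 applies to the move $y\to b$ and the functions $\eta_u$. If the move is neutral, it has no complements. Otherwise, it is upward for even $t$ and downward for odd $t$, and each complement $c\to d$ has the opposite direction. In both cases $c\in A^t(y_u)$ implies $d\in A^t(y_u)$, so $\eta_u(d)\le\eta_u(c)$.

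Therefore (5) remains true with $h+\eta$ in place of $h$. Since $M_{h+\eta}=m^{t+1}_{f\to v}$, this proves (4) for $t+1$.

Finally, we have $B^t_v=(w_v+\sum_f\lambda_{fv})+\sum_f\xi^t_{fv}$. So $B^t_v(b)\le B^t_v(y)$ under the conditions in (4). Let $b\in X^t_v\cap X^{t+1}_v$ with $t\ge1$, and let $y\in\operatorname{supp}\tau_v$. These conditions hold at one of the times $t$ and $t+1$, and at that time $y$ is also a maximizer of the belief. If all estimates are the singletons $\{x_v\}$, it follows that every LP optimum is the point mass at $x$. □

### 3.3 Soundness of Sum-Product for Competitive Languages

With hard constraints, a maximizer of $\Phi_1$ can lie on the boundary of $\mathcal L$ and need not come from a fixed point with finite messages. We first show that this does not happen for competitive languages.

**Lemma 3.3.** *Let $T=1$, let $\Gamma$ be competitive, and let $\tau$ maximize $\Phi_1$ for an instance of $\Gamma$. Then $\tau$ is positive on every label and every feasible tuple.*

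*Proof.* Say that $a$ *can replace* $b$ if $g(b,z)>-\infty$ always implies $g(a,z)>-\infty$. This relation is transitive. It holds if $a\preceq b$, and by Lemmas 2.2 and 2.4 it holds if $a\to b$ is neutral. So any two labels of a domain are comparable, and each domain has a label $o$ that can replace all others. Since no label is forbidden outright, every assignment that uses $o$ at all variables but one is feasible.

Let $Z_v$ and $Z_f$ be the sets on which $\tau_v$ and $\tau_f$ vanish. For $\sigma\in\mathcal L$ and $\varepsilon\downarrow0$,

$$\Phi_1((1-\varepsilon)\tau+\varepsilon\sigma)-\Phi_1(\tau)=\kappa(\sigma)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),$$

where

$$\kappa(\sigma)=\sum_f\sigma_f(Z_f)-\sum_v(\deg(v)-1)\,\sigma_v(Z_v).$$

Thus $\kappa(\sigma)\le0$ for all $\sigma\in\mathcal L$. We use this three times.

First, suppose that $\tau_v(o)=0$. Obtain $\sigma$ from $\tau$ by overwriting the label of $v$ with $o$ in all distributions. Then $\kappa(\sigma)=\deg(v)-(\deg(v)-1)=1$, a contradiction.

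Second, suppose that $\tau_v(a)=0$. Let $\sigma$ be the assignment with $a$ at $v$ and $o$ elsewhere. By the first step, $\sigma_u(Z_u)=0$ for $u\ne v$. So $\kappa(\sigma)\ge1$, again a contradiction. Hence all $Z_v$ are empty.

Third, let $x_f$ be a feasible tuple of a constraint $f$ of arity $r$. Average the $r$ assignments that have $x_v$ at one variable $v\in f$ and $o$ elsewhere. In this point of $\mathcal L$, replace the distribution at $f$ by the mixture of $x_f$ with weight $1/r$ and $(o,\dots,o)$ with weight $1-1/r$. The marginals do not change, so we obtain $\sigma\in\mathcal L$ with $\sigma_f(x_f)>0$. Now $\kappa(\sigma)\le0$ gives $x_f\notin Z_f$. □

**Theorem 3.4.** *Let $T=1$, let $\Gamma$ be competitive, and let $\tau$ be any maximizer of $\Phi_1$ for an instance of $\Gamma$. If $p^t_v$ converges for a variable $v$, then its limit is $\tau_v$. Thus BP is sound for $\Gamma$.*

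*Proof.* By Lemma 3.3, the Lagrange conditions hold at $\tau$. As shown by Yedidia et al. [22], they yield a fixed point of BP. Explicitly, there are real functions $n^*_{v\to f}$ such that

$$\tau_f\propto\exp\Big(g_f+\sum_{v\in f}n^*_{v\to f}\Big)\qquad\text{and}\qquad w_v+(\deg(v)-1)\log\tau_v-\sum_{f\ni v}n^*_{v\to f}\ \text{ is constant}.$$

Put $m^*_{f\to v}=\log\tau_v-n^*_{v\to f}$. Up to additive constants, the beliefs of $m^*$ are $\log\tau_v$, and the marginal conditions give $F(m^*)=m^*$.

By (3), we have $m^0\sqsubseteq m^*$. Lemma 2.5 then gives $m^t\sqsubseteq m^*$ for even $t$ and $m^*\sqsubseteq m^t$ for odd $t$. Together with (3), it also gives $0\sqsubseteq m^t\sqsubseteq m^1$ for all $t$.

Consequently, for an upward or downward move $a\to b$, the sequence $B^t_v(b)-B^t_v(a)$ is bounded, and $\log(\tau_v(b)/\tau_v(a))$ lies between any two consecutive terms. For a neutral move, all terms with $t\ge1$ equal this number by Lemma 2.4. If $p^t_v$ converges, then its limit is positive by boundedness. So all these sequences converge, and the limit must be $\tau_v$. □

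## 4 Languages for Which BP Fails

We now prove the "only if" directions. We first explain the construction informally.

Two complements $a\to b$ and $c\to d$ give an attractive interaction between two variables. We place it on all edges of a large complete bipartite graph. If the left side strongly prefers $b$, then the right side strongly prefers $d$ one iteration later, and conversely. The same holds for $a$ and $c$. We choose the weights so that $(a,c)$ is better than $(b,d)$, but not by enough to break this feedback.

A costly move lets us choose the initial preference of a side. We attach many pendant constraints that penalize the move, and cancel the penalty in the weights. This leaves the optimization problem on the bipartite graph unchanged. At time $0$, however, BP sees the compensation and has not yet seen the penalty.

### 4.1 The Instance

Fix complements $a\to b$ in a domain $D$ and $c\to d$ in a domain $D'$, together with a projection $G$ that satisfies (1). The entries $G(a,c)$ and $G(b,d)$ are finite. By (1), there is a real $\alpha$ with

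$$G(b,c)-G(a,c)<\alpha<G(b,d)-G(a,d).$$

Let $\beta=G(b,d)-G(a,c)-\alpha$, $\ell=\alpha\mathbf 1_b$, and $\ell'=\beta\mathbf 1_d$. Put $\tilde G(x,y)=G(x,y)-\ell(x)-\ell'(y)-G(a,c)$. Then, for some $\delta>0$,

$$\tilde G(a,c)=\tilde G(b,d)=0,\qquad \tilde G(a,d)\le-4\delta,\qquad\tilde G(b,c)\le-4\delta.\tag{6}$$

We also fix real functions $U$ on $D$ and $U'$ on $D'$, each of the form $M_h$ for some factor in $\Gamma$ and some position. By (2), if $a\to b$ is costly, then we can choose $U$ with $U(a)>U(b)$. The same applies to $U'$ and a costly move in $D'$.

These strict inequalities and (1) survive small changes of the functions $h$. For $T=0$ we may therefore assume from the outset that the maximum defining each finite entry of $G$, $U$, and $U'$ is attained by a unique tuple.

The instance has parameters $k$, $N$, and $L$, which will be chosen large **in this order**. It is built as follows.

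- There are $k$ *left* variables with domain $D$ and $k$ *right* variables with domain $D'$. Together they form the *core*.
- Each pair of a left and a right variable occupies the two chosen positions of a copy of the factor defining $G$. We call these the *edge constraints*.
- Each left variable occupies the chosen position in $N$ copies of the factor defining $U$. The right variables are treated likewise with $U'$. We call these the *pendant constraints*.
- Every remaining position holds a new variable, called a *leaf*. Its weight is the function $h_l$ used for that position in the definition of $G$, $U$, or $U'$.
- Left variables have weight $\hat w-NU$ and right variables have weight $\hat w'-NU'$, where

$$\hat w=-k\ell-k\delta\mathbf 1_b-L\mathbf 1_{D\setminus\{a,b\}},\qquad \hat w'=-k\ell'-k\delta\mathbf 1_d-L\mathbf 1_{D'\setminus\{c,d\}}.$$

The *main labels* are $a,b$ on the left and $c,d$ on the right. We call $a$ and $c$ *partners*, and likewise $b$ and $d$. For a main label $y$, let $\bar y$ be the other main label on the same side.

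Fix a labeling $x$ of the core and eliminate the leaves from $W$ with $\bigoplus$. The result is

$$k^2G(a,c)+\sum_{u\text{ left},\ v\text{ right}}\tilde G(x_u,x_v)-k\delta\,s(x)-L\,s'(x).\tag{7}$$

Here $s(x)$ counts the left variables labeled $b$ and the right variables labeled $d$, and $s'(x)$ counts the core variables without a main label. In particular, for $T=0$ and large $L$ the instance has a unique optimum. It uses $a$ on the left and $c$ on the right.

A leaf always sends its own weight. Hence an edge constraint acts on the core as the binary factor $G$, and from time $1$ on a pendant constraint sends $U$ or $U'$ to the core.

The *lead* of a function $\varphi$ at $y$ is $\varphi(y)-\max_{e\ne y}\varphi(e)$. A core variable is *locked on $y$* at time $t$ if its belief and all its outgoing messages have lead at least $k\delta/2$ at $y$.

For a message $m$ from an edge constraint to a core variable, let $\tilde m=m-\ell$ on the left and $\tilde m=m-\ell'$ on the right. We say that $m$ *$(s,K)$-supports* a main label $y$ if

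$$\tilde m(y)-\tilde m(\bar y)\ge s\qquad\text{and}\qquad\tilde m(y)-\tilde m(e)\ge-K\ \text{ for all labels }e.$$

**Lemma 4.1.** *There are constants $C\ge0$ and $k_0$, independent of $k$, $N$, and $L$, such that the following holds for $k\ge k_0$.*

1. *Suppose that an edge constraint receives from one of its core variables a message with lead at least $k\delta/2$ at a main label. Then the message it computes for its other core variable $(3\delta,C)$-supports the partner of that label.*
2. *Let $t\ge1$, $K\ge0$, and $L\ge k(K+2\delta)$. If all messages from edge constraints to a core variable $(2\delta,K)$-support $y$ at time $t$, then the variable is locked on $y$ at time $t$.*

*Proof.* For part 1, suppose that the incoming message $n$ has its lead at $b$, and normalize $n(b)=0$. The outgoing message satisfies

$$G(b,y)\le m(y)\le G(b,y)\oplus\big(\max G+\log|D|-k\delta/2\big).$$

Since $G(b,d)$ is finite, $\tilde m(d)-\tilde m(e)$ is bounded below by a constant. By (6), we have $\tilde m(d)-\tilde m(c)\ge3\delta$ for large $k$. The other three main labels are handled in the same way.

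For part 2, consider a left variable. Its belief is

$$\sum\tilde m-k\delta\mathbf 1_b-L\mathbf 1_{D\setminus\{a,b\}},$$

where the sum is over its $k$ edge constraints. Its message to an edge constraint is obtained by omitting one summand and subtracting $\ell$. Its message to a pendant constraint is obtained by subtracting $U$.

Let $C_0=|\alpha|+|\beta|+\operatorname{osc}(U)+\operatorname{osc}(U')$. In each of these functions, the value at $y$ exceeds the value at $\bar y$ by at least $2\delta(k-1)-k\delta-C_0$. It exceeds the value at any non-main label by at least $L-kK-k\delta-C_0\ge k\delta-C_0$. Both bounds are at least $k\delta/2$ for large $k$. The right side is symmetric. □

At time $0$, the belief and the outgoing messages of a left variable equal $\hat w-NU$. If $U(a)>U(b)$, then choosing $N$ and then $L$ large locks all left variables on $b$ at time $0$. Similarly, the right variables start locked on $d$ if $U'(c)>U'(d)$, and on $c$ if $U'(d)>U'(c)$.

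We always take $L\ge k(C+2\delta)$. Lemma 4.1 then gives the following rule.

> **(R)** If all variables of one side are locked on a main label at time $t$, then all variables of the other side are locked on its partner at time $t+1$.

### 4.2 Non-Convergence

**Theorem 4.2.** *Let $T\in\{0,1\}$. If $\Gamma$ is not cooperative, then BP does not converge on some instance of $\Gamma$. For $T=0$, the instance can be chosen to have a unique optimum.*

*Proof.* There are costly moves $a\to b$ and $d\to c$ such that $a\to b$ and $c\to d$ are complements. Build the instance with $U(a)>U(b)$ and $U'(d)>U'(c)$. By (R), the two sides are locked on $(b,c)$ at even times and on $(a,d)$ at odd times.

For $T=0$, the estimates therefore alternate. For $T=1$ and large $k$, the label on which a variable is locked has probability greater than $2/3$, so the estimates do not converge either. □

### 4.3 Convergence to a Wrong Answer

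**Theorem 4.3.** *Let $T\in\{0,1\}$. If $\Gamma$ is not competitive, then BP converges incorrectly on some instance of $\Gamma$.*

*Proof.* Take costly complements $a\to b$ and $c\to d$. Build the instance with $U(a)>U(b)$ and $U'(c)>U'(d)$. By (R), the two sides are locked on $(b,d)$ at all times.

**Case 1: $T=0$.** The estimates of the core are constant, so it remains to consider the leaves. The belief at time $t+1$ of a leaf in a constraint $f$ is obtained by maximizing $g_f+\sum_{u\in f}n^t_{u\to f}$ over all other variables of $f$.

Take $k$ so large that $k\delta/2>\operatorname{osc}(g_f+\sum_lh_l)$ for the three kinds of constraints. Then the best tuple uses the locked labels on the core, together with their unique best completion on the leaves. It beats all other tuples by a positive amount that does not depend on $t$.

So BP converges to the best assignment with core labels $(b,d)$. By (7), its value is $2\delta k^2$ below the optimum.

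**Case 2: $T=1$.** We first prove convergence. For a core variable $v$, let $y_v$ be its locked label. Let $r^t$ be the vector of all ratios

$$\exp\big(n^t_{v\to f}(e)-n^t_{v\to f}(y_v)\big),$$

where $v$ is a core variable, $f\ni v$ is an edge constraint, and $e\ne y_v$. It lies in the cube $Q$ whose coordinates range over $[0,\exp(-k\delta/2)]$.

Consider an edge constraint that receives the ratios $(r_x)_{x\neq b}$ from the left, and set $r_b=1$. For $e\ne d$, its message to the right satisfies

$$\exp\big(\tilde m(e)-\tilde m(d)\big)=\rho_e(r):=\exp(\beta)\,\frac{\sum_x r_x\exp G(x,e)}{\sum_x r_x\exp G(x,d)}.$$

The denominator is at least $\exp G(b,d)>0$. So $\rho_e$ is Lipschitz for $r_x\in[0,1]$, with a constant independent of $k$, $N$, and $L$. By Lemma 4.1 and continuity, we have $\rho_c\le\exp(-3\delta)$ and $\rho_e\le\exp(C)$ on $Q$.

Thus $r^{t+1}=\Psi(r^t)$ for a fixed map $\Psi$. The coordinate of $\Psi$ for a right variable and the label $c$ is $\exp(\beta+k\delta)$ times a product of $k-1$ functions $\rho_c$. Its values on $Q$ and its Lipschitz constant in the maximum norm are $O(k\exp(-2k\delta))$. For a non-main label $e$, the coordinate is $\exp(\beta+k\delta-L)$ times a product of $k-1$ functions $\rho_e$. Its values and its Lipschitz constant are $O(k\exp(k\delta+kC-L))$. The coordinates for left variables are symmetric.

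For large $k$, and then large $L$, the map $\Psi$ is therefore a contraction of $Q$ into itself, and $r^t$ converges. Every estimate, at a core variable or a leaf, is a fixed continuous function of one of the two preceding vectors $r$. Indeed, the locked labels keep all normalizing sums away from zero. So BP converges.

It remains to show that the limit is wrong. In the limit, each core variable gives probability at least $1-\varepsilon$ to its locked label, where $\varepsilon=(|D|+|D'|)\exp(-k\delta/2)$. Let $\tau\in\mathcal L$ have these distributions on the core. Since leaves have degree one,

$$\Phi_1(\tau)=\sum_{v\text{ core}}\big(\langle w_v,\tau_v\rangle+H(\tau_v)\big)+\sum_f\Big(\Big\langle g_f+\sum_lh_l,\tau_f\Big\rangle+H(\tau_f)-\sum_{v\in f\text{ core}}H(\tau_v)\Big).$$

Apply the inequality $\langle\varphi,p\rangle+H(p)\le\bigoplus\varphi$ to the leaves of $f$, conditionally on its core labels. The term of a pendant constraint is then at most $\langle U,\tau_v\rangle$ or $\langle U',\tau_v\rangle$. The term of an edge constraint is at most $\langle G,\tau_{uv}\rangle$, where $\tau_{uv}$ is the marginal of $\tau_f$ on its core variables. Here we also use $H(\tau_{uv})\le H(\tau_u)+H(\tau_v)$.

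The functions $U$, $U'$, $\ell$, and $\ell'$ now cancel as in (7), and the terms containing $L$ are non-positive. Hence

$$\Phi_1(\tau)\le k^2G(a,c)+2\varepsilon k^2\max\tilde G-2\delta k^2(1-\varepsilon)+k\log(|D||D'|).$$

For large $k$, independently of $N$ and $L$, this is less than $k^2G(a,c)$. But the value $k^2G(a,c)$ is attained by fixing the core to $(a,c)$ and giving the leaves of each constraint the conditional distribution proportional to $\exp(g_f+\sum_lh_l)$. So $\tau$ is not a maximizer. □

This completes the proof of Theorem 2.1.

### 4.4 Damping

A common remedy for oscillation is the damped update

$$m^{t+1}=\theta m^t+(1-\theta)F(m^t),\qquad m^0=0,$$

with a constant $\theta\in(0,1)$. For max-product, even an arbitrarily small $\theta$ destroys soundness. This applies in particular to MWIS.

**Theorem 4.4.** *Let $T=0$ and $\theta\in(0,1)$. If $\Gamma$ contains a factor that is not separable, then damped BP converges incorrectly on some instance of $\Gamma$.*

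*Proof.* By Lemma 2.4, there are complements $a\to b$ and $c\to d$. As in the proof of Lemma 2.2, one of $a\to b$ and $b\to a$ is costly. Reversing both moves if necessary, we assume that $a\to b$ is costly.

Use the instance of Section 4.1 with $U(a)>U(b)$, with no pendant constraints on the right, and with $U'=0$. Fix $k$ as in Case 1 of Theorem 4.3.

A pendant constraint now sends $(1-\theta^t)U$ at time $t$. So the belief and the messages of a left variable contain the additional term $-N\theta^tU$. This term favors $b$ over $a$, and its oscillation is at most $N\operatorname{osc}(U)$. Part 2 of Lemma 4.1 therefore remains true for the labels $b$ on the left and $d$ on the right, provided that

$$L\ge k(K+2\delta)+N\operatorname{osc}(U).\tag{8}$$

Let $\Delta^t$ be the maximum of $\tilde m^t(e)-\tilde m^t(y)$ over all labels $e$ and all messages from edge constraints to the core, where $y=b$ on the left and $y=d$ on the right. If $L\ge N\operatorname{osc}(U)$, then $b$ maximizes $-N\theta^tU-L\mathbf 1_{D\setminus\{a,b\}}$. So every message $n$ from the core to an edge constraint satisfies

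$$\max n-n(y)\le k\Delta^t+k\delta+C_0.$$

Since $G(b,d)$ is finite, it follows that $\Delta^{t+1}\le k\Delta^t+C'$, with $C'$ independent of $N$ and $L$. Thus $\Delta^t\le K_t$ for some numbers $C\le K_0\le K_1\le\cdots$ that do not depend on $N$ and $L$.

Choose $t_1<t_2$ such that

$$3\delta(1-\theta^{t_1})-\theta^{t_1}K_0\ge2\delta\qquad\text{and}\qquad3\delta(1-\theta^{t_2-t_1})-\theta^{t_2-t_1}K_{t_1}\ge2\delta.$$

Put $K=K_{t_2}$. Choose $N$ with $N\theta^{t_2}(U(a)-U(b))\ge k(K+2\delta)$, and then choose $L$ to satisfy (8). The left variables are then locked on $b$ at all times $t\le t_2$.

By part 1 of Lemma 4.1 and the choice of $t_1$, the messages to the right variables $(2\delta,K)$-support $d$ for $t_1\le t\le t_2$. So the right variables are locked on $d$ at these times. By the choice of $t_2$, the messages from edge constraints to the left variables $(2\delta,K)$-support $b$ at time $t_2$.

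Since $(2\delta,K)$-support is preserved under convex combinations, Lemma 4.1 shows by induction that the core stays locked on $(b,d)$ for all $t\ge t_2$.

For these times, the leaf beliefs computed from $F(m^t)$ have a lead at the best completion of $(b,d)$ that is bounded below by a positive constant, as in Theorem 4.3. The damped leaf beliefs are convex combinations of these functions and of the belief at time $t_2$, whose coefficient tends to zero. So damped BP converges to the best assignment with core labels $(b,d)$, which is not optimal by (7). □

## 5 Boolean Languages and Examples

For the single domain $\{0,1\}$, the two conditions take a familiar form.

**Corollary 5.1.** *Let $T\in\{0,1\}$, and let $\Gamma$ be a language over $\{0,1\}$ that contains a non-separable factor.*

1. *BP is sound for $\Gamma$ if and only if, after possibly exchanging $0$ and $1$ everywhere, all factors are non-increasing and all projections satisfy $G(0,0)+G(1,1)\le G(0,1)+G(1,0)$.*
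2. *BP converges on all instances of $\Gamma$ if and only if, after possibly exchanging $0$ and $1$ everywhere, all factors are non-increasing, finite, and supermodular.*

*Proof.* The language has a pair of complements. If it is competitive or cooperative, then by Lemma 2.2 one of the two moves is upward, say $0\to1$. This means that all factors are non-increasing and that $0\to1$ is the only costly move. Part 1 now restates the definition of a competitive language.

Similarly, such a language is cooperative exactly when all projections satisfy the reverse inequality. By (2), this implies

$$g(0,0,z)+g(1,1,z)\ge g(0,1,z)+g(1,0,z)$$

for all pairs of positions and all $z$. Tuples with at most one $1$ are feasible, so by induction all tuples are feasible, and $g$ is supermodular. Conversely, eliminating variables with $\bigoplus$ preserves supermodularity, by Topkis [18] for $T=0$ and by Karlin and Rinott [7] for $T=1$. □

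For $T=0$, the inequality in part 1 says that a higher reward for one item never makes another item more attractive. This is the gross substitutes condition of Kelso and Crawford [8]; see also [11]. For $T=1$, it is the Rayleigh property of the measure $\exp(g)$ [19].

Now consider hard constraints, that is, factors with values in $\{0,-\infty\}$. We identify Boolean tuples with sets of positions.

**Corollary 5.2.** *Let $\Gamma$ be a language of Boolean hard constraints, none of which fixes a position. Max-product is sound for $\Gamma$ if and only if the feasible sets of every factor are the independent sets of a matroid, or the feasible sets of every factor are the spanning sets of a matroid.*

*Proof.* A separable hard constraint allows all sets and is of both kinds. Exchanging $0$ and $1$ turns the independent sets of a matroid into the spanning sets of its dual. By Corollary 5.1, it suffices to show that a downward closed family is a matroid exactly when all its projections satisfy the inequality in part 1.

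Suppose that the family is a matroid, and consider a projection onto positions $i$ and $j$. We may assume that $G(1,1)$ is finite. Let the independent sets $X$ and $Y$ attain $G(1,1)$ and $G(0,0)$. If $Y+i$ is independent, take the sets $X-i$ and $Y+i$. Otherwise, the circuit in $Y+i$ contains an element $l\neq i$ outside the span of $X-i$, and we take $X-i+l$ and $Y+i-l$. In both cases we obtain two independent sets with the same total weight as $X$ and $Y$. One contains $j$ but not $i$, and the other contains $i$ but not $j$. This proves the inequality.

Suppose that the family is not a matroid. By the circuit axioms [13], there are different minimal infeasible sets $C_1,C_2$ and an element $e\in C_1\cap C_2$ such that $(C_1\cup C_2)-e$ is feasible. Choose them with $|C_1\cup C_2|$ minimum. Pick $i\in C_1\setminus C_2$ and $j\in C_2\setminus C_1$, and let $S=(C_1\cup C_2)\setminus\{i,j\}$.

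The set $S$ is feasible. Otherwise it would contain a minimal infeasible set $C_3$, necessarily with $e\in C_3$, and $C_1,C_3$ would be a smaller choice.

Give weight $1$ to the elements of $S$ and weight $0$ to the others, and project onto $i$ and $j$. Then $G(0,0)=|S|$ and $G(1,1)\ge|S|-1$, while $G(0,1)$ and $G(1,0)$ are at most $|S|-1$. The inequality fails. □

The MWIS constraint is a matroid of rank one. It is competitive and not cooperative, in agreement with [3, 17]. Forest constraints and upper bounds on degrees are also matroid constraints. So max-product is sound for any combination of them, with any number of constraints per variable.

The Ising model shows the role of the initial messages. For $J>0$, BP is sound for the factor $-Jxy$ and always converges for the factor $Jxy$. It has neither guarantee for the symmetric factors $\pm J\cdot\mathbf 1[x=y]$, for which both moves are costly.

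On the domain $\{0,1,2\}$, the hard constraint $x+y\le2$ is competitive. The hard constraint $x+y+z\le2$ is not competitive for $T=0$, since the weight $\mathbf 1_2$ on $z$ makes $0\to1$ a complement of itself. Thus the soundness result of Even and Halabi [5] for integer variables does not extend from linear to arbitrary unary weights.

## 6 Concluding Remarks

We have classified the constraint languages for which synchronous BP, started from uniform messages, always converges and those for which it is sound. Apart from separable languages, the two classes are disjoint. For max-product, damping leaves no interacting language sound, so a damped run does not inherit the certificate of Theorem 3.2.

The classification quantifies over all graphs and all unary weights. It does not decide whether BP converges on a particular instance, and BP can have additional guarantees when degrees or weights are restricted [2, 6, 9, 14]. The MST algorithm of Bayati et al. [1] is an example. Restricted to two possible depths of a node and of its child, its factor is an equality constraint, which is neither competitive nor cooperative. Its soundness therefore depends on how the factors are arranged and weighted. It would be interesting to find the corresponding classification under a fixed bound on the degrees, since the degrees in Section 4 depend on the language.
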